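\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Exact SHAP values for tree ensembles by symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SHAP values are practical for tree ensembles because of a result of Lundberg and Lee: for $T$ trees with at most $L$ leaves and depth at most $D$, they can be computed exactly in $O(TLD^2)$ time. Existing derivations evaluate the Shapley weights through tables of subset sizes, polynomials, or quadrature. We give a proof that never evaluates these weights. When a leaf acquires one more feature, symmetry shows that the new attributions are the old ones, each rescaled by an explicit number, plus a common shift. Their known total determines the shift. This one step proves the theorem, with repeated splits on a feature allowed. Running the step backwards also gives the later $O(TLD)$ bound, with rational arithmetic and no precomputation.
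\end{abstract}

\section{Introduction}

A SHAP value measures the contribution of a feature to a prediction by averaging over all sets of other features that might already be known. There are exponentially many such sets. The main result of \citet{source} is that for tree ensembles all of these averages can nevertheless be found exactly in $O(TLD^2)$ time. Here the ensemble has $T$ trees, each with at most $L$ leaves and depth at most $D$.

Their Tree SHAP algorithm is intricate, and later work has made it both faster and easier to justify. The simplest current arguments still translate the problem into one about an auxiliary polynomial, and then extract the attributions from that polynomial one feature at a time.

We show that the translation is unnecessary. The vector of attributions contains all the information needed to update itself. The reason is that any function of one bit is an affine function of any nonconstant function of that bit. Beyond this observation we use only the four elementary properties of the Shapley value.

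We begin with the existing proofs and the ideas we borrow (Section~\ref{sec:existing}). Next we prove the single lemma that replaces their machinery (Section~\ref{sec:symmetry}), and deduce the $O(TLD^2)$ bound and its $O(TLD)$ improvement (Section~\ref{sec:trees}). A small example follows (Section~\ref{sec:example}). The proof of the Lundberg--Lee theorem starts in Section~\ref{sec:symmetry}, is complete by the end of Section~\ref{sec:quadratic}, and relies on no cited result.

\section{Existing proofs evaluate the Shapley weights}
\label{sec:existing}

The proofs discussed here, including ours, start from the same decomposition. As a function of the set $S$ of known features, each leaf contributes a constant multiple of
\[
\prod_{i\in A\cap S} o_i \prod_{i\in A\setminus S} z_i ,
\]
where $A$ is a set of features on its path, and $o_i$ and $z_i$ are the weights of feature $i$ when known and unknown. Up to scaling, these are the \emph{product games} of cooperative game theory \citep{dehez}. The difficulty is to find all Shapley values of such a game in $O(|A|^2)$ time.

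One family of proofs groups the sets $S$ by size. \citet{source} maintain a weight for each size with a procedure \textsc{Extend}, and invert it once per feature at each leaf with a procedure \textsc{Unwind}. Their justification is informal; \citet{yang} derives the underlying leaf formula. \citet{linear} encode the sizes in a polynomial, divide out one linear factor at a time, and pair the quotient with reciprocal binomial coefficients. Interpolation and a telescoping sum over repeated features then give $O(TLD)$ time. \citet{guha} obtains the quadratic bound by divide and conquer on the coefficients, without polynomial division.

The other family, which contains the simplest proofs we know, uses the integral formula of \citet{owen}. For a product game it reads
\[
\phi_i=(o_i-z_i)\int_0^1\prod_{k\in A\setminus\{i\}}\bigl((1-t)z_k+t\,o_k\bigr)\,dt .
\]
This is the route of \citet{treegrad}, \citet{quadtree} and \citet{quadra}, and \citet{guha} gives a compact account. One writes the Shapley weights as beta integrals and factors the sum over sets. One then invokes the exactness of Gauss--Legendre quadrature, and shares the products that omit one factor among the features. The $O(TLD)$ bound again needs the telescoping sum. Lemma~\ref{lem:step} below takes the place of all these steps.

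Our argument uses differences between Shapley values, which is an old idea. Differences together with the total determine the value in the work of \citet{myerson} and \citet{hart}. That adding a game symmetric in two players leaves their difference unchanged is the fairness property of \citet{brink}. \citet[Lemma~1]{jia} give a formula for the difference in an arbitrary game, from which our lemma can also be derived. Correcting a total by an equal shift is the additive normalization of \citet{ruiz}.

Closest in spirit is the $O(n^2)$ scheme of \citet{wei} for the $n$-player games $1-\prod_{i\in S}(1-p_i)$, which obtains the other players' values from that of one anchor player. We have seen only part of that paper, and claim no priority for Lemma~\ref{lem:step} as an identity about product games. Our contribution is to prove it by symmetry and to use it as a recursion on the number of factors, which needs no anchor value and yields both bounds for trees.

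\section{Symmetry determines the effect of one more factor}
\label{sec:symmetry}

Let $N=\{1,\dots,M\}$ be the set of features. A \emph{game} is a real function $g$ of a subset $S\subseteq N$, or equivalently of the bits $s_i=\mathbf 1[i\in S]$. Its Shapley values \citep{shapley} are
\[
\phi_i(g)=\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(M-|S|-1)!}{M!}\,\bigl[g(S\cup\{i\})-g(S)\bigr].
\]
The coefficient is the fraction of orderings of $N$ in which the predecessors of $i$ form the set $S$. Thus $\phi_i(g)$ is the average, over all orderings, of the change in $g$ when $i$ joins its predecessors. Four standard properties are immediate.
\begin{itemize}
\item \emph{Linearity.} $\phi_i(g)$ is linear in $g$.
\item \emph{Null feature.} If $g$ does not depend on $s_i$, then $\phi_i(g)=0$.
\item \emph{Symmetry.} If exchanging $s_i$ and $s_k$ leaves $g$ unchanged, then $\phi_i(g)=\phi_k(g)$. (Exchange $i$ and $k$ in each ordering.)
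\item \emph{Local accuracy.} $\sum_i\phi_i(g)=g(N)-g(\emptyset)$. (The changes have this sum in each ordering.)
\end{itemize}
We use nothing else about $\phi$.

\begin{definition}
A \textbf{factor} is a function $\ell_i:\{0,1\}\to\mathbb R$, with values written $z_i=\ell_i(0)$ and $o_i=\ell_i(1)$. Given a set $A\subseteq N$ and a nonconstant factor $\ell_i$ for each $i\in A$, their \textbf{product game} is
\[
g_A=\prod_{i\in A}\ell_i(s_i).
\]
\end{definition}

Every $g_A$ is a game on all of $N$. The features outside $A$ are null, so local accuracy gives
\begin{equation}
\label{eq:total}
\sum_{i\in A}\phi_i(g_A)=\prod_{i\in A}o_i-\prod_{i\in A}z_i .
\end{equation}
It remains to find the differences between the values.

\begin{lemma}
\label{lem:step}
For distinct $i,k\in A$,
\[
\phi_i(g_A)-\phi_k(g_A)=\beta_{ik}\,\phi_i(g_{A\setminus\{k\}}),
\qquad\text{where}\quad
\beta_{ik}=\frac{o_iz_k-z_io_k}{o_i-z_i}.
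\]
\end{lemma}

\begin{proof}
Put $\alpha_{ik}=(o_k-z_k)/(o_i-z_i)$. Checking at $0$ and at $1$ shows that $\ell_k=\alpha_{ik}\ell_i+\beta_{ik}$. Hence
\[
g_A=\alpha_{ik}\,\ell_i(s_i)\,\ell_i(s_k)\,g_{A\setminus\{i,k\}}\;+\;\beta_{ik}\,g_{A\setminus\{k\}} .
\]
Apply $\phi_i-\phi_k$ to both sides. The first term on the right is symmetric in $i$ and $k$, so it contributes zero. In the second term $k$ is null.
\end{proof}

\section{Rescale and share: Exact SHAP values for trees}
\label{sec:trees}

We keep the tree notation of \citet{source}. A leaf $j$ has value $v_j$. An internal node $j$ has children $a_j$ and $b_j$, and compares feature $d_j$ with a threshold $t_j$. Each node has a cover $r_j\ge0$, the number of training samples reaching it, which is positive at internal nodes. Fix an input $x$, and let $h_j$ be the child it selects: $a_j$ if $x_{d_j}\le t_j$, and $b_j$ otherwise. The prediction at node $j$ when only the features in $S$ are known is
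\begin{equation}
\label{eq:tree}
F_j(S)=
\begin{cases}
v_j & \text{if $j$ is a leaf},\\[2pt]
F_{h_j}(S) & \text{if $j$ is internal and } d_j\in S,\\[2pt]
\dfrac{r_{a_j}}{r_j}F_{a_j}(S)+\dfrac{r_{b_j}}{r_j}F_{b_j}(S) & \text{otherwise.}
\end{cases}
\end{equation}
Let $f_x(S)$ be the sum of $F_j(S)$ over the $T$ roots. The \emph{SHAP values} of the ensemble at $x$ are $\phi_1(f_x),\dots,\phi_M(f_x)$.\footnote{Equation~\eqref{eq:tree} is Algorithm~1 of \citet{source}, with a misprint corrected: there the left child appears in both terms of the average. They use $f_x(S)$ as an estimate of $E[f(x)\mid x_S]$. Exactness, for them and for us, refers to the Shapley values of this game, now called the path-dependent game.}

As in that paper, arithmetic operations and comparisons have unit cost, and time bounds omit the $O(M)$ cost of initializing arrays indexed by features. We take $D\ge1$. We first prove the original bound by treating the leaves separately, and then save a factor of $D$ by sharing work between them. Both algorithms compute the values that Tree SHAP is specified to compute, by a different method.

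\subsection{One leaf at a time in $O(TLD^2)$ time}
\label{sec:quadratic}

\begin{theorem}[\citealp{source}]
\label{thm:main}
All SHAP values of a tree ensemble at an input $x$ can be computed exactly in $O(TLD^2)$ time. In particular, the time is $O(TL\log^2L)$ for balanced trees.
\end{theorem}

Algorithm~\ref{alg:add} keeps a list $A$ of features and a number $p_i$ for each $i\in A$. Call $p$ \emph{correct} if $p_i=\phi_i(g_A)$ for every $i\in A$.

\begin{algorithm}[ht]
\caption{Adding a nonconstant factor on a feature $k\notin A$}
\label{alg:add}
\begin{algorithmic}
\Procedure{Add}{$k$}
  \State $p_i\gets\beta_{ik}\,p_i$ for each $i\in A$
  \State $A\gets A\cup\{k\}$; \quad $p_k\gets0$
  \State \Call{Share}{$A$}
\EndProcedure
\Procedure{Share}{$B$}
  \State $\delta\gets\prod_{i\in A}o_i-\prod_{i\in A}z_i-\sum_{i\in A}p_i$
  \State $p_i\gets p_i+\delta/|B|$ for each $i\in B$
\EndProcedure
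\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $p$ is correct and we call \textsc{Add}$(k)$. By Lemma~\ref{lem:step}, just before \textsc{Share} we have $p_i=\phi_i(g_A)-\phi_k(g_A)$ for every $i$ in the enlarged set $A$, the case $i=k$ being trivial. So all entries fall short by the same amount $\phi_k(g_A)$. By \eqref{eq:total} this amount is $\delta/|A|$, and \textsc{Share} makes $p$ correct again. Each call takes $O(|A|)$ time. Starting from $A=\emptyset$, we therefore obtain the Shapley values of any product game with at most $D$ factors in $O(D^2)$ time.

Now give the edge from a node $j$ to its child $u$ the factor, on feature $d_j$, whose value is $r_u/r_j$ at $0$ and $\mathbf 1[u=h_j]$ at $1$. Unrolling \eqref{eq:tree} writes $f_x$ as a sum over at most $TL$ leaves, each term being the leaf value times the product of the edge factors on its path. In each term, multiply together the factors on the same feature, and absorb any resulting constant factors into the leaf value. This takes $O(D^2)$ time and puts the term in the form $c\,g_A$ with $|A|\le D$. Compute $p$ for $g_A$, and add $c\,p_i$ to the $i$th output for each $i\in A$. By linearity the outputs are the SHAP values.
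\end{proof}

\subsection{One traversal in $O(TLD)$ time}
\label{sec:linear}

This subsection is not needed for Theorem~\ref{thm:main}. It shows that the same lemma gives the time bound of \citet{linear}, in the refined form known for quadrature methods \citep{quadtree,guha}.

\begin{theorem}
\label{thm:linear}
Suppose each root-to-leaf path tests at most $K$ distinct features, where $1\le K\le D$. Then all SHAP values at $x$ can be computed exactly in $O(TLK)$ time and $O(M+D)$ working memory.
\end{theorem}

Moving along an edge changes the factor of only one feature. We can therefore carry $p$ through the tree, provided we can remove an old factor before adding its replacement. The procedure \textsc{Drop} in Algorithm~\ref{alg:tree} does this by reading Lemma~\ref{lem:step} backwards. The list $A$ and the arrays $z,o,p,\Phi$ are global, and all other variables are local.

\begin{algorithm}[ht]
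\caption{Carrying the attributions through the trees}
\label{alg:tree}
\begin{algorithmic}
\Procedure{Drop}{$k$}
  \State $A\gets A\setminus\{k\}$; \quad $B\gets\{i\in A:\beta_{ik}=0\}$
  \State $p_i\gets(p_i-p_k)/\beta_{ik}$ for each $i\in A\setminus B$
  \State $p_i\gets0$ for each $i\in B$
  \State \Call{Share}{$B$} \Comment{changes nothing if $B=\emptyset$}
\EndProcedure
\Procedure{Set}{$k,\zeta,\omega$}
  \State \textbf{if} $k\in A$ \textbf{then} \Call{Drop}{$k$}
  \State $(z_k,o_k)\gets(\zeta,\omega)$
  \State \textbf{if} $\zeta\ne\omega$ \textbf{then} \Call{Add}{$k$}
\EndProcedure
\Procedure{Visit}{$j$}
  \If{$j$ is a leaf}
    \State $\Phi_i\gets\Phi_i+v_j\,p_i$ for each $i\in A$
  \Else
    \State $k\gets d_j$; \quad $(\zeta,\omega)\gets(z_k,o_k)$
    \For{$u\in\{a_j,b_j\}$}
      \State $(\zeta',\omega')\gets(\zeta\,r_u/r_j,\ \omega\,\mathbf 1[u=h_j])$
      \If{$(\zeta',\omega')\ne(0,0)$}
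        \State \Call{Set}{$k,\zeta',\omega'$}; \quad \Call{Visit}{$u$}
      \EndIf
    \EndFor
    \State \Call{Set}{$k,\zeta,\omega$}
  \EndIf
\EndProcedure
\State $A\gets\emptyset$; \quad $(z_i,o_i,\Phi_i)\gets(1,1,0)$ for each $i\in N$
\State \Call{Visit}{$j$} for each root $j$
\State \Return $\Phi$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
We first check that \textsc{Drop} keeps $p$ correct. Let $A$ denote the set after $k$ is removed. The new entries in $A\setminus B$ are correct by Lemma~\ref{lem:step}. For $i\in B$ we have $\ell_k=\alpha_{ik}\ell_i$, and $\alpha_{ik}\ne0$ because $\ell_k$ is nonconstant. The factors indexed by $B$ are thus all multiples of $\ell_k$, so $g_A$ is symmetric in any two members of $B$. Their Shapley values are equal, and by \eqref{eq:total} \textsc{Share} assigns each of them this common value. It follows that \textsc{Set} keeps $p$ correct and maintains $A=\{i:z_i\ne o_i\}$.

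Each call to \textsc{Visit} restores the factors it changes. So on entry to node $j$, each $\ell_i$ is the product of the edge factors on feature $i$ along the path to $j$. Since $o_i\in\{0,1\}$ and the pair $(0,0)$ is never stored, all factors outside $A$ equal $1$. The term of $f_x$ belonging to a visited leaf $j$ is therefore $v_j\,g_A$, and its Shapley values are what we add to $\Phi$. Every skipped leaf has a factor that is identically zero, and contributes nothing. By linearity, $\Phi_i=\phi_i(f_x)$ at the end.

There are fewer than $2TL$ nodes. Each costs $O(K)$ time, since $|A|\le K$ and a node makes at most three calls to \textsc{Set}. The global data take $O(M)$ memory, and each level of the recursion takes $O(1)$.
\end{proof}

\section{A worked example}
\label{sec:example}

Consider a leaf of value $48$ whose features $1,2,3$ have $(z_i,o_i)=(\tfrac13,0),\ (\tfrac14,1),\ (\tfrac12,1)$. Then $\beta_{12}=\beta_{13}=1$ and $\beta_{23}=\tfrac13$. The table traces Algorithm~\ref{alg:add}, with all entries multiplied by the leaf value.

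\begin{center}
\begin{tabular}{ccccc}
\hline
Feature added & After rescaling & Required total & Equal share & Attributions\\
\hline
$1$ & $(0)$ & $-16$ & $-16$ & $(-16)$\\
$2$ & $(-16,\,0)$ & $-4$ & $6$ & $(-10,\,6)$\\
$3$ & $(-10,\,2,\,0)$ & $-2$ & $2$ & $(-8,\,4,\,2)$\\
\hline
\end{tabular}
\end{center}

For comparison, this game vanishes whenever $1\in S$, and takes the values $2,8,4,16$ on $\emptyset,\{2\},\{3\},\{2,3\}$. The defining sum gives the same answer:
\[
\phi_1=-\tfrac23-\tfrac86-\tfrac46-\tfrac{16}3=-8,\qquad
\phi_2=\tfrac{8-2}{3}+\tfrac{16-4}{6}=4,\qquad
\phi_3=\tfrac{4-2}{3}+\tfrac{16-8}{6}=2 .
\]

Any order of the features gives the same result, but the order used here has a further advantage. Suppose $0\le z_i\le1$, as holds for cover fractions. Add the features with $o_i=0$ first, and the others in increasing order of $z_i$. Whenever $i$ precedes $k$, the multiplier $\beta_{ik}$ equals $o_k$ if $o_i=0$, and $(z_k-z_i)/(1-z_i)$ otherwise, so it lies in $[0,1]$. An error already present in $p$ is scaled entrywise by these multipliers, padded with a zero, and has its mean subtracted. None of these operations increases its Euclidean norm. We make no such claim for \textsc{Drop}, which may divide by a small $\beta_{ik}$; Theorem~\ref{thm:linear} is a statement about exact arithmetic.

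\section{Conclusion}

The $O(TLD^2)$ bound for exact SHAP values of tree ensembles follows from the basic properties of the Shapley value and one affine relation between two factors. The resulting algorithm rescales the current attributions and shares the remainder equally. It needs no subset sizes, polynomials or integrals, and it never removes a factor. Removal is needed only for the $O(TLD)$ bound, and comes from the same identity. Two natural next questions are whether removal can be made numerically stable, and whether interaction values satisfy an equally short recursion.

\end{document}
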